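\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\wt}{\widetilde}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cv}{\operatorname{cv}}
\newcommand{\sg}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal Wasserstein stability of\\ doubly-intractable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Habeck, Rudolf and Sprungk bounded the $1$-Wasserstein distance between posteriors with normalizing functions $Z$ and $\wt Z$ by a moment times the $L^2$-norm of $Z/\wt Z-1$. We prove an estimate for the Wasserstein distance of every order $p$, on any Polish space, whose constant is optimal for each individual posterior. The error of $\wt Z$ is measured through a concave gauge which agrees with the relative error to first order and has optimal growth at infinity. For the plain $L^2$-norm we determine the Lipschitz constant within a factor $2p/(p+1)<2$. The factors known before were $p$, and $\sqrt2$ for $p=2$. For random $\wt Z$ we obtain bounds in expectation without almost sure assumptions, as well as bounds with high probability.
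\end{abstract}

{\bf Classification. Primary: 60B10; Secondary: 60E15, 62C10, 65C05.}

\section{Introduction}

Let $\mu$ be a $\sigma$-finite Borel measure on a complete separable metric space $(\Theta,d)$. Measurable functions $\Phi\colon\Theta\to\R$ and $Z\colon\Theta\to(0,\infty)$ determine the probability measure
\[
\pi_Z(\dint\theta):=\frac{1}{C_Z}\,\frac{\exp(-\Phi(\theta))}{Z(\theta)}\,\mu(\dint\theta),
\]
provided that the normalizing constant $C_Z$ lies in $(0,\infty)$. When neither $C_Z$ nor the values of $Z$ can be computed, $\pi_Z$ is called doubly-intractable. One then works with an approximation $\wt Z\colon\Theta\to(0,\infty)$ and needs to know how far $\pi_{\wt Z}$ is from $\pi_Z$.

\begin{example}[Gibbs likelihood]\label{ex:Gibbs}
Let $G$ be finite, $H\colon G\to\R^n$, and let $\Theta\subseteq\R^n$ be closed and convex. Suppose that $x_{\rm obs}\in G$ is drawn with probability proportional to $\exp(-\theta\cdot H(x))$. Under the prior $\mu$ the posterior is $\pi_Z$, with $\Phi(\theta)=\theta\cdot H(x_{\rm obs})$ and $Z(\theta)=\sum_{x\in G}\exp(-\theta\cdot H(x))$. For spin systems this sum has exponentially many terms.
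\end{example}

Write $\|\cdot\|_s$ for the norm of $L^s(\pi_Z)$ and $W_p$ for the $p$-Wasserstein distance. Habeck, Rudolf and Sprungk \cite{HRS} proved a total variation estimate, whose constant is already sharp, and a Wasserstein estimate. For $\delta:=\|Z/\wt Z-1\|_2<1$ the latter reads
\begin{equation}\label{eq:HRS}
W_1(\pi_Z,\pi_{\wt Z})\le 2\,|\pi_Z|^{(2)}\,\frac{\delta}{1-\delta},
\qquad |\pi_Z|^{(2)}:=\inf_{\theta_0\in\Theta}\|d(\theta_0,\cdot)\|_2 .
\end{equation}
They remark that their argument does not readily extend to $p>1$. There are two further limitations. On $\R^n$ the constant is typically of order $\sqrt n$, and $\delta$ can be infinite for every realization of a consistent Monte Carlo estimator, see Example~\ref{ex:Gauss}.

Our main result, Theorem~\ref{thm:main}, addresses all three points. For $p\ge1$ and $s>1$ we construct a concave function $\beta_{p,s}$, depending only on $p$ and $s$, with $\beta_{p,s}(x)\sim x-1$ as $x\to1$, such that
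\begin{equation}\label{eq:intro}
W_p(\pi_Z,\pi_{\wt Z})\le S_{p,s}\,\frac{\sigma}{1-\sigma}
\qquad\text{whenever}\quad \sigma:=\|\beta_{p,s}(Z/\wt Z)\|_s<1 .
\end{equation}
Here $S_{p,s}$ is the Poincar\'e-type constant of $\pi_Z$ defined in \eqref{eq:S}. It satisfies $S_{1,2}\le|\pi_Z|^{(2)}$, and $S_{2,2}^2$ is the usual Poincar\'e constant. The estimate is optimal in two respects.
\begin{itemize}
\item For \emph{every} $\pi_Z$, no smaller number can replace $S_{p,s}$. In particular, a Lipschitz estimate exists if and only if $S_{p,s}<\infty$.
\item As $x\to\infty$, the function $\beta_{p,s}(x)^s$ grows at most like $x^{s/p}$, $x\log^p x$ or $x$, according to whether $p<s$, $p=s$ or $p>s$. The exponent $s/p$ and the other two orders cannot be lowered. Thus for $W_2$ square integrability of $Z/\wt Z$ is replaced by $L\log^2L$.
\end{itemize}
Theorem~\ref{thm:global} is a variant without a smallness condition. In terms of the quantity in \eqref{eq:HRS} it gives
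\begin{equation}\label{eq:intro2}
W_p(\pi_Z,\pi_{\wt Z})\le \frac{2p}{p+1}\,S_{p,2}\,\frac{\delta}{\sqrt{1-\delta^2}} .
\end{equation}
It also yields a bound on the expected distance for random $\wt Z$ which needs neither of the almost sure conditions imposed in \cite{HRS}.

We now relate these results to earlier work. Stability of posteriors under perturbations of the likelihood is studied in \cite{Sp,GHHH,HSTZ,CL} for the total variation and Hellinger distances, the Kullback--Leibler divergence, $W_1$ and other integral probability metrics. For $p>1$ the closest results are transport inequalities on $\R^n$ or on manifolds. Jourdain \cite{Jo} showed that a bound of $W_2^2$ by the $\chi^2$-divergence implies a Poincar\'e inequality, and proved the converse on the line. Peyre \cite{Pe}, for $p=2$, and Ledoux \cite{Le} bounded $W_p$ by $p$ times a negative Sobolev norm. This gives \eqref{eq:intro2} with the factor $p$. The best previous constant for $p=2$ that we know is due to Liu \cite{Liu}, who proved $W_2^2\le 2S_{2,2}^2\,\chi^2$ together with several variants. We lower the number $2$ to $16/9$ in general and below $1.56$ for small $\chi^2$. In \eqref{eq:intro} the loss disappears altogether.

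Power divergences and logarithmic corrections have appeared in transport inequalities before, see \cite{Wa,CG}. The passage from a functional inequality to a transport inequality goes back to Otto and Villani \cite{OV}, and we use the Hamilton--Jacobi form of that argument, due to Bobkov, Gentil and Ledoux \cite{BGL}. The lower bound by linearization is standard \cite{OV,Jo}, and the case $p=1$ is elementary. The new ingredient is a gauge for which this method gives up no constant, together with a treatment of the unknown normalization of $Z/\wt Z$.

Section~\ref{sec:stab} contains the stability estimates, their optimality and their randomized versions. Section~\ref{sec:MC} applies them to the two Monte Carlo scenarios of \cite{HRS}.

\section{Stability results}\label{sec:stab}

Throughout, $p\in[1,\infty)$ and $s\in(1,\infty)$, with conjugate exponents $p'$ and $s'$. We abbreviate $\pi:=\pi_Z$, $\pi(g):=\int g\,\dint\pi$ and $r:=Z/\wt Z$, so that $\pi_{\wt Z}=r\pi/\pi(r)$. Signed powers are written $\sg{u}^k:=\operatorname{sgn}(u)|u|^k$.

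\subsection{Wasserstein distance and Poincar\'e constants}

Recall that $W_p(\nu_1,\nu_2)^p$ is the minimum of $\int d^p\,\dint\gamma$ over all couplings $\gamma$ of $\nu_1$ and $\nu_2$. It is lower semicontinuous under weak convergence. For Lipschitz $g\colon\Theta\to\R$ put
\[
L_\kappa g(\theta):=\sup_{0<d(\theta,\theta')<\kappa}\frac{|g(\theta')-g(\theta)|}{d(\theta,\theta')},
\qquad |\nabla g|:=\lim_{\kappa\downarrow0}L_\kappa g,
\]
with $\sup\emptyset=0$. Let $S_{p,s}$ be the smallest constant such that
\begin{equation}\label{eq:S}
\|g-\pi(g)\|_{s'}\le S_{p,s}\,\big\||\nabla g|\big\|_{p'}
\qquad\text{for all bounded Lipschitz } g .
\end{equation}
For $p=1$ the last norm is replaced by the Lipschitz constant $\|g\|_{\rm Lip}$. If there is no such constant we set $S_{p,s}=\infty$, and upper bounds involving it are void.

For $p>1$ and bounded Lipschitz $g$ define $g_0:=g$ and
\[
g_t(\theta):=\inf_{\theta'\in\Theta}\Big\{g(\theta')+\frac{d(\theta,\theta')^p}{p\,t^{p-1}}\Big\},\qquad t>0 .
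\]
We use two known facts. The first is the Kantorovich duality \cite[Chapter~5]{Vi},
\begin{equation}\label{eq:dual}
\tfrac1p\,W_p(\nu_1,\nu_2)^p=\sup\big\{\nu_2(g_1)-\nu_1(g):\ g\text{ bounded and Lipschitz}\big\}.
\end{equation}
The second holds on any metric space, see \cite[Section~3]{AGS}. The function $(t,\theta)\mapsto g_t(\theta)$ is bounded, Lipschitz and nonincreasing in $t$, and for every $\theta$ and almost every $t>0$,
\begin{equation}\label{eq:HJ}
\partial_t g_t(\theta)\le-\tfrac1{p'}\,|\nabla g_t|(\theta)^{p'} .
\end{equation}

\subsection{The gauge}

A \emph{gauge} is a continuous, strictly increasing, concave function $\beta\colon[0,\infty)\to\R$ with $\beta(1)=0$ and $\beta'(1)=1$, which is $C^1$ on $(0,\infty)$ and $C^2$ outside a finite set. We associate with it
\[
U:=|\beta|^s,\qquad B:=\sg{\beta}^{s-1}.
\]
By concavity,
\begin{equation}\label{eq:conc}
\beta(x)\le x-1\qquad\text{and}\qquad|\beta(x)|\le|\beta(0)|\,|x-1| .
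\end{equation}
The functions $x\beta'(x)$ and $xU'(x)$ are given their limit $0$ at $x=0$.

For $p=1$ we take $\beta_{1,s}(x):=x-1$ and $c_{1,s}:=1$. For $p>1$ we denote by $\beta_{p,s}$ the gauge constructed in the next proof.

\begin{lemma}\label{lem:gauge}
Let $p>1$. There is a gauge $\beta=\beta_{p,s}$ with the following properties.
\begin{enumerate}
\item[(i)] $x^{1/p'}U''(x)=sB'(x)$ for $x\in(0,\infty)\setminus\{1\}$.
\item[(ii)] $x^{1/p'}\beta'(x)\le1$ for $0<x\le1$, and $x^{1/p'}\beta'(x)\ge1$ for $x\ge1$.
\item[(iii)] The number $c_{p,s}:=|\beta(0)|$ satisfies
\[
c_{p,s}\le\min\{p,s\},\qquad c_{p,2}\le\frac{2p}{p+1},\qquad c_{p,p}\le\Gamma(p+1)^{1/p}.
\]
\item[(iv)] As $x\to\infty$, the function $U(x)$ is $O(x^{s/p})$ if $p<s$, it is $O(x\log^px)$ if $p=s$, and it is $O(x)$ if $p>s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the problem
\begin{equation}\label{eq:ode}
p\,y'(z)=a(z)^{1/(s-1)},\quad y(0)=1,\qquad
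a(z):=(s-1)\int_0^1y(uz)^{p-1}u^{s-2}\,\dint u .
\end{equation}
The right-hand side is Lipschitz in the supremum norm on functions with values in $[1/2,2]$. Hence Picard iteration gives a unique solution near $z=0$. Away from $0$, the pair $(y,a)$ solves a regular differential system, because $za'=(s-1)(y^{p-1}-a)$.

The function $y$ is strictly increasing. Since $a(z)$ is an average of $y(uz)^{p-1}$ over $u$, it is increasing as well, and it lies between $1$ and $y(z)^{p-1}$. The solution therefore continues as long as $0<y<\infty$. Let $(z_-,z_+)$ be its maximal interval.

For $z>0$ we have $y'\ge1/p$, so $y\to\infty$ at $z_+$. For $z<0$ the quantity
\[
|z|^{s-1}a(z)=(s-1)\int_0^{|z|}y(-u)^{p-1}u^{s-2}\,\dint u
\]
increases with $|z|$. Away from $0$ this bounds $y'(z)$ below by a positive multiple of $1/|z|$. Thus $z_-$ is finite and $y\to0$ at $z_-$. So $x=y(z)^p$ is a diffeomorphism onto $(0,\infty)$, and we define
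\[
\beta(x):=z\,a(z)^{1/(s-1)} .
\]
This function extends continuously to $x=0$. For $z\neq0$ we have
\[
B=\sg{z}^{s-1}a,\qquad
\frac{\dint B}{\dint z}=(s-1)|z|^{s-2}y^{p-1},\qquad
\frac{\dint x}{\dint z}=y^{p-1}a^{1/(s-1)} .
\]
Together with $B'=(s-1)|\beta|^{s-2}\beta'$ this yields
\begin{equation}\label{eq:der}
\beta'(x)=\frac1{a(z)},\qquad U'(x)=sB(x)\beta'(x)=s\sg{z}^{s-1},
\end{equation}
and by continuity also at $z=0$. The first formula shows that $\beta$ is a gauge. It also gives (ii), since $y^{p-1}=x^{1/p'}$. Comparing the second formula with $\dint B/\dint z$ gives (i).

Write $c=c_{p,s}$. By (ii), $c\le\int_0^1x^{-1/p'}\dint x=p$. Two integrations by parts, (i) and \eqref{eq:conc} give
\[
c^s=\int_0^1xU''\,\dint x=\frac sp\int_0^1x^{1/p-1}|B|\,\dint x
\le c^{s-1}\,\frac sp\int_0^1x^{1/p-1}(1-x)^{s-1}\,\dint x .
\]
Hence $c\le s$, and $c\le 2p/(p+1)$ if $s=2$. If $s=p$, then $py'\ge y$ for $z<0$, so $|z|\le\log(1/x)$ there. By \eqref{eq:der} we get $c^p=p\int_0^1|z|^{p-1}\dint x\le\Gamma(p+1)$. This proves (iii).

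For $x>1$ put $T:=U'/s=\beta^{s-1}\beta'$. Concavity of $\beta$ and convexity of $U$ give $(x-1)T\le U\le s(x-1)T$. By (i) we have $T'=(s-1)x^{-1/p'}T/\beta$, and so $(T^{1/s})'\le x^{-1/p'}(x-1)^{-1/s}$. Consequently
\[
U(x)\le s(x-1)\Big(\int_1^xu^{-1/p'}(u-1)^{-1/s}\,\dint u\Big)^s .
\]
For large $u$ the integrand is of order $u^{-1+1/p-1/s}$, which gives (iv).
\end{proof}

\begin{remark}\label{rem:Bessel}
For $s=2$ the substitution $z=\pm p\zeta^2/4$ turns \eqref{eq:ode} into the planar Lane--Emden equation $y''+y'/\zeta=\pm y^{p-1}$. For $p=2$ it is solved by Bessel functions. With $j_0$ the first positive zero of $J_0$,
\[
\beta_{2,2}\big(I_0(\zeta)^2\big)=\zeta I_1(\zeta)\quad(\zeta\ge0),\qquad
\beta_{2,2}\big(J_0(\zeta)^2\big)=-\zeta J_1(\zeta)\quad(0\le\zeta\le j_0).
\]
In particular $c_{2,2}=j_0J_1(j_0)=1.248\ldots$ and $c_{2,2}^2<1.56$.
\end{remark}

\subsection{Wasserstein estimates}

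Both of our theorems rest on the following proposition.

\begin{proposition}\label{prop:key}
Let $p>1$. Let $\beta$ be a gauge such that $U'(x)\to\infty$ as $x\to\infty$ and, outside a finite set,
\begin{equation}\label{eq:super}
x^{1/p'}U''(x)\ge sB'(x).
\end{equation}
Let $\omega\colon[0,\sigma_0)\to(0,\infty)$ be continuous. Assume that every bounded measurable $\rho\ge0$ with $\pi(\rho\,U'(\rho))=0$ and $\tau:=\|\beta(\rho)\|_s<\sigma_0$ satisfies
\begin{equation}\label{eq:omega}
\pi(\rho)^{1/p}\,\big\|B(\rho)-\pi(B(\rho))\big\|_{s'}\ge\tau^{s-1}\omega(\tau).
\end{equation}
If $\sigma:=\|\beta(r)\|_s<\sigma_0$, then $\pi(r)<\infty$ and
\[
W_p(\pi_Z,\pi_{\wt Z})\le S_{p,s}\int_0^\sigma\frac{\dint\tau}{\omega(\tau)} .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the conjugate function.}
By \eqref{eq:super}, $U$ is strictly convex. It is also superlinear, so $\pi(r)<\infty$. The function
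\[
F(\xi):=\sup_{x\ge0}\{\xi x-U(x)\}
\]
is nondecreasing and $C^1$ on $\R$. Its derivative is the maximizer, namely $(U')^{-1}(\xi)$ if $\xi>U'(0+)$ and $0$ otherwise. Moreover,
\[
F(0)=0,\qquad F'(0)=1,\qquad F(\xi)\ge\max\{\xi,-U(0)\}.
\]
For $\xi_1<\xi_2$, integration of \eqref{eq:super} from $F'(\xi_1)$ to $F'(\xi_2)$ gives
\[
0\le B(F'(\xi_2))-B(F'(\xi_1))\le\tfrac1s\,F'(\xi_2)^{1/p'}(\xi_2-\xi_1).
\]
Thus, if $\psi$ is bounded and Lipschitz, so is $B(F'(\psi))$, and
\begin{equation}\label{eq:chain}
s\,|\nabla B(F'(\psi))|\le F'(\psi)^{1/p'}\,|\nabla\psi| .
\end{equation}

\emph{Step 2: an auxiliary minimum.}
Fix finite numbers $S>S_{p,s}$ and $w>S\int_0^\sigma\dint\tau/\omega(\tau)$. For bounded Lipschitz $g$ set
\[
\phi_t:=g_t-\pi(g)-t\,w^p/p,\qquad t\in[0,1].
\]
By \eqref{eq:dual} it suffices to show $\pi(\phi_1r)\le0$, since then $W_p(\pi_Z,\pi_{\wt Z})\le w$. Suppose instead that $\pi(\phi_1r)>0$, and define
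\[
m(t):=\inf_{\eta\ge0}\pi\big(F(\eta\phi_t)\big).
\]
Since $\phi_t\ge\phi_1$, we have $\pi(F(\eta\phi_t))\ge\eta\,\pi(\phi_1^+)-U(0)$, where $\pi(\phi_1^+)>0$. So the infimum is attained in a compact interval that does not depend on $t$. It follows that $m$ is Lipschitz and nonincreasing.

From $\pi(\phi_0)=0$ and $F(\xi)\ge\xi$ we get $m(0)=0$. For $t>0$ the derivative in $\eta$ at $0$ equals $\pi(\phi_t)<0$. Hence $m(t)<0$, and every minimizer is positive. Finally, $F(\eta\phi_1)\ge\eta\phi_1r-U(r)$ shows that $m(1)\ge-\sigma^s$. We may therefore write
\[
m(t)=-\tau(t)^s,\qquad\tau(0)=0,\qquad0<\tau(t)\le\sigma\quad\text{for }t>0 .
\]

\emph{Step 3: a differential inequality.}
By Fubini's theorem, for almost every $t\in(0,1)$ the function $m$ is differentiable at $t$ and \eqref{eq:HJ} holds $\pi$-almost everywhere. Fix such a $t$ and a minimizer $\eta>0$, and put $\rho:=F'(\eta\phi_t)$. Minimality gives $\pi(\rho\,\phi_t)=0$. Pointwise,
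\[
\eta\phi_t\,\rho=\rho\,U'(\rho),\qquad F(\eta\phi_t)=\eta\phi_t\,\rho-U(\rho).
\]
Hence $\pi(\rho\,U'(\rho))=0$ and $\|\beta(\rho)\|_s=\tau(t)$, so \eqref{eq:omega} applies.

The function $u\mapsto\pi(F(\eta\phi_u))$ lies above $m$ and touches it at $t$. It is differentiable there by dominated convergence, so the two derivatives agree. We now use in turn \eqref{eq:HJ}, Young's inequality, \eqref{eq:chain}, and \eqref{eq:S} together with \eqref{eq:omega}:
\begin{align*}
-m'(t)&\ge\eta\Big(\frac1{p'}\,\pi\big(\rho\,|\nabla\phi_t|^{p'}\big)+\frac{w^p}p\,\pi(\rho)\Big)\\
&\ge w\,\pi(\rho)^{1/p}\,\big\|\rho^{1/p'}\eta\,|\nabla\phi_t|\big\|_{p'}\\
&\ge s\,w\,\pi(\rho)^{1/p}\,\big\||\nabla B(\rho)|\big\|_{p'}\\
&\ge\frac{sw}S\,\tau(t)^{s-1}\omega(\tau(t)).
\end{align*}
Thus $\tau'/\omega(\tau)\ge w/S$ almost everywhere. The function $\tau$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1]$. Integration gives $\int_0^\sigma\dint\tau/\omega(\tau)\ge w/S$, which contradicts the choice of $w$.
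\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty)$ and $s\in(1,\infty)$. For measurable $\wt Z\colon\Theta\to(0,\infty)$ put $\sigma(\wt Z):=\|\beta_{p,s}(Z/\wt Z)\|_s$. If $\sigma(\wt Z)<1$, then $\pi_{\wt Z}$ is well defined and
\begin{equation}\label{eq:main}
W_p(\pi_Z,\pi_{\wt Z})\le S_{p,s}\,\frac{\sigma(\wt Z)}{1-\sigma(\wt Z)} .
\end{equation}
The constant is optimal for every $\pi_Z$. More precisely, whether or not $S_{p,s}$ is finite,
\begin{equation}\label{eq:exact}
\lim_{\varepsilon\downarrow0}\ \sup_{0<\sigma(\wt Z)\le\varepsilon}\frac{W_p(\pi_Z,\pi_{\wt Z})}{\sigma(\wt Z)}=S_{p,s}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\sigma=\sigma(\wt Z)$, and $\bar g:=g-\pi(g)$ for bounded Lipschitz $g$. If $p=1$, then $|\pi(r)-1|\le\sigma$ and
\[
\pi_{\wt Z}(\bar g)=\frac{\pi(\bar g\,(r-1))}{\pi(r)}\le S_{1,s}\,\|g\|_{\rm Lip}\,\frac{\sigma}{1-\sigma}.
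\]
So \eqref{eq:main} follows from the Kantorovich--Rubinstein duality.

Let $p>1$. The convex function $|\beta_{p,s}|^s$ grows at least linearly, so $\pi(r)<\infty$. Fix $X>1$. Let $\beta$ equal $\beta_{p,s}$ on $[0,X]$ and continue it by its tangent line on $[X,\infty)$. This gauge satisfies $U'\to\infty$ and still has property (ii) of Lemma~\ref{lem:gauge}. It satisfies \eqref{eq:super} on $(0,X)$ by property (i). It does so on $(X,\infty)$ by property (ii), since $U''=sB'\beta'$ there.

By (ii), $x\beta'(x)-1$ has the sign of $x-1$. By concavity, $x\beta'(x)-\beta(x)$ is nonincreasing, and it equals $1$ at $x=1$. Together these facts give
\[
|x\beta'(x)-1|\le|\beta(x)|,\qquad x\ge0 .
\]
Let $\rho$ and $\tau<1$ be as in Proposition~\ref{prop:key}. Then $\pi(B(\rho)\,\rho\beta'(\rho))=0$, and hence
\[
|\pi(B(\rho))|=\big|\pi\big(B(\rho)(1-\rho\beta'(\rho))\big)\big|\le\tau^s .
\]
Furthermore $\|B(\rho)\|_{s'}=\tau^{s-1}$, and $\pi(\rho)\ge1-\tau$ by \eqref{eq:conc}. Therefore \eqref{eq:omega} holds with $\omega(\tau)=(1-\tau)^2$ and $\sigma_0=1$.

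Apply the proposition to $r_X:=\min\{r,X\}$, for which $\|\beta(r_X)\|_s\le\sigma$. It bounds $W_p(\pi,r_X\pi/\pi(r_X))$ by $S_{p,s}\,\sigma/(1-\sigma)$. Lower semicontinuity gives \eqref{eq:main} as $X\to\infty$.

Let $K$ denote the limit in \eqref{eq:exact}. We have shown $K\le S_{p,s}$, and for the converse we may assume $K<\infty$. Take $g$ with $\|\bar g\|_{s'}>0$. For small $\varepsilon>0$ define $\wt Z_\varepsilon$ by $Z/\wt Z_\varepsilon=1+\varepsilon\sg{\bar g}^{s'-1}$. As $\varepsilon\to0$,
\begin{equation}\label{eq:lin}
\pi_{\wt Z_\varepsilon}(\bar g)\sim\varepsilon\,\|\bar g\|_{s'}^{s'},\qquad
\sigma(\wt Z_\varepsilon)\sim\|Z/\wt Z_\varepsilon-1\|_s=\varepsilon\,\|\bar g\|_{s'}^{s'-1}.
\end{equation}
In particular $w_\varepsilon:=W_p(\pi,\pi_{\wt Z_\varepsilon})\le(K+o(1))\,\sigma(\wt Z_\varepsilon)$ tends to zero.

For $p=1$ we have $\pi_{\wt Z_\varepsilon}(\bar g)\le w_\varepsilon\|g\|_{\rm Lip}$. For $p>1$ apply H\"older's inequality under an optimal coupling, and split according to whether $d<\kappa$. This gives
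\[
\pi_{\wt Z_\varepsilon}(\bar g)\le w_\varepsilon
\Big(\|L_\kappa g\|_{p'}^{p'}+\|g\|_{\rm Lip}^{p'}\,w_\varepsilon^p/\kappa^p\Big)^{1/p'} .
\]
Divide by $\sigma(\wt Z_\varepsilon)$, let $\varepsilon\to0$ and then $\kappa\to0$. In both cases we obtain \eqref{eq:S} with the constant $K$.
\end{proof}

For the plain relative error we obtain a characterization of Lipschitz stability.

\begin{corollary}\label{cor:Lip}
Put $\delta_s(\wt Z):=\|Z/\wt Z-1\|_s$ and
\[
K_{p,s}:=\lim_{\varepsilon\downarrow0}\ \sup_{0<\delta_s(\wt Z)\le\varepsilon}\frac{W_p(\pi_Z,\pi_{\wt Z})}{\delta_s(\wt Z)} .
\]
Then $S_{p,s}\le K_{p,s}\le c_{p,s}S_{p,s}$. In particular $S_{2,2}\le K_{2,2}\le1.249\,S_{2,2}$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:main} and \eqref{eq:conc}. By \eqref{eq:lin}, the linearization above applies equally with $\delta_s$ in place of $\sigma$.
\end{proof}

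For $s=2$ a power gauge gives an elementary bound with no smallness condition. Let $\cv(h):=\|h-\pi(h)\|_2/\pi(h)$ be the coefficient of variation of a positive function $h$. It does not change when $h$ is multiplied by a constant, and
\begin{equation}\label{eq:cv}
\min_{c>0}\|ch-1\|_2^2=\frac{\cv(h)^2}{1+\cv(h)^2}.
\end{equation}
Note that $\cv(r)^2$ is the $\chi^2$-divergence of $\pi_{\wt Z}$ from $\pi_Z$.

\begin{theorem}\label{thm:global}
Let $p\in[1,\infty)$ and $\alpha:=(p+1)/(2p)$. Suppose that $Z/\wt Z\in L^{1+1/p}(\pi_Z)$, and put $v:=\cv((Z/\wt Z)^\alpha)$. Then
\begin{equation}\label{eq:global}
W_p(\pi_Z,\pi_{\wt Z})\le\frac{S_{p,2}}\alpha\int_0^v(1+u^2)^{-\frac{p-1}{p+1}}\,\dint u\le S_{p,2}\,\frac v\alpha .
\end{equation}
For every $\pi_Z$ the constant $S_{p,2}$ is optimal. Moreover $v\le\cv(Z/\wt Z)$, and \eqref{eq:intro2} holds whenever $\delta<1$.
\end{theorem}

\begin{proof}
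For $p=1$ apply the Cauchy--Schwarz inequality to $\pi_{\wt Z}(\bar g)=\pi(\bar g\,(r-\pi(r)))/\pi(r)$.

Let $p>1$, so that $1/2<\alpha<1$ and $1/p'=2-2\alpha$. Take $s=2$ and $\beta(x)=(x^\alpha-1)/\alpha$. Then $U'\to\infty$. The weighted inequality of arithmetic and geometric means gives
\[
x^{1/p'}U''(x)=2\beta'(x)\Big(\frac{2\alpha-1}\alpha\,x^{1-\alpha}+\frac{1-\alpha}\alpha\,x^{1-2\alpha}\Big)\ge2\beta'(x),
\]
which is \eqref{eq:super}. If $\pi(\rho\,U'(\rho))=0$ and $\|\beta(\rho)\|_2=\tau$, then
\[
\pi(\rho^{2\alpha})=\pi(\rho^\alpha)=1-\alpha^2\tau^2 .
\]
So $\beta(\rho)$ has variance $\tau^2(1-\alpha^2\tau^2)$, and $\pi(\rho)\ge(1-\alpha^2\tau^2)^{1/\alpha}$ by Jensen's inequality. Hence \eqref{eq:omega} holds with
\[
\omega(\tau)=(1-\alpha^2\tau^2)^{\frac12+\frac2{p+1}},\qquad\sigma_0=1/\alpha .
\]
By \eqref{eq:cv} we can multiply $\wt Z$ by a constant so that $\alpha\|\beta(r)\|_2=v/\sqrt{1+v^2}$. This does not change $\pi_{\wt Z}$. Proposition~\ref{prop:key} and the substitution $\alpha\tau=u/\sqrt{1+u^2}$ now yield \eqref{eq:global}.

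For the perturbations in \eqref{eq:lin} we have $v/\alpha\sim\varepsilon\|\bar g\|_2$, so optimality follows as before. Finally, $\Lambda(a):=\log\pi(r^a)$ is convex. Therefore $\log(1+\cv(r^a)^2)=\Lambda(2a)-2\Lambda(a)$ is nondecreasing in $a>0$, and $v\le\cv(r)$. By \eqref{eq:cv}, $\cv(r)\le\delta/\sqrt{1-\delta^2}$.
\end{proof}

\subsection{Optimality of the gauge}

If large values of $Z/\wt Z$ are penalized less than in Lemma~\ref{lem:gauge}(iv), even continuity fails.

\begin{proposition}\label{prop:growth}
Let $\Psi\colon[1,\infty)\to[0,\infty)$ satisfy $\Psi(1)=0$. Assume that, as $x\to\infty$,
\[
\Psi(x)=\begin{cases}
O(x^\gamma)\ \text{ for some }\gamma<s/p,&\text{if }p<s,\\
o(x\log^px),&\text{if }p=s,\\
o(x),&\text{if }p>s.
\end{cases}
\]
Then there are a measure $\pi_Z$ on an interval with $S_{p,s}<\infty$ and functions $\wt Z_R\le Z$ such that, as $R\to\infty$,
\[
\pi_Z\big(\Psi(Z/\wt Z_R)\big)\to0\qquad\text{but}\qquad\liminf W_p(\pi_Z,\pi_{\wt Z_R})>0 .
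\]
\end{proposition}

\begin{proof}
We specify $\pi$ and $r=Z/\wt Z_R$. For $p>s$ let $\pi$ be uniform on $[0,1]$, so that $S_{p,s}\le1$, and take $r=1+R\,\mathbf 1_{[0,1/R]}$. Then $\pi(\Psi(r))=\Psi(1+R)/R\to0$. On the other hand, $\pi_{\wt Z_R}$ converges weakly to the equal mixture of $\pi$ and the point mass at $0$.

For $p\le s$ we use a measure $\pi$ on a half-line with finite $p$-th moment, and
\[
r=1+\frac{R^{-p}}{\pi((R,\infty))}\,\mathbf 1_{(R,\infty)} .
\]
The function $(\theta-R/2)^+$ is $1$-Lipschitz, so $W_p$ is at least the difference of its $L^p$-norms under the two measures. This gives $\liminf W_p\ge1/2$.

If $p=s$, let $\pi$ be the standard exponential distribution. Integration by parts and H\"older's inequality give
\begin{equation}\label{eq:Hardy}
\|g-g(0)\|_{s'}\le s'\|g'\|_{s'} .
\end{equation}
Hence $S_{p,p}\le2p'$, while $\pi(\Psi(r))=e^{-R}\Psi(1+R^{-p}e^R)\to0$.

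If $p<s$, we may assume $\gamma>1$ and choose $k$ with $ps/(s-p)<k<p\gamma/(\gamma-1)$. Let $\pi((R,\infty))=R^{-k}$ for $R\ge1$. The substitution $\theta=e^{u/k}$ in \eqref{eq:Hardy} and H\"older's inequality give
\[
\|g-g(1)\|_{s'}\le\frac{s'}k\,\|\theta g'\|_{s'}\le\frac{s'}k\,\|\theta\|_{ps/(s-p)}\,\|g'\|_{p'} .
\]
So $S_{p,s}<\infty$, while $\pi(\Psi(r))=O(R^{(k-p)\gamma-k})\to0$.
\end{proof}

\begin{remark}\label{rem:factor}
With the plain relative error an extra factor cannot be avoided in general. In both examples below, $r$ is understood as the limit of $\max\{r,\varepsilon\}$ as $\varepsilon\to0$.

First let $\pi$ be standard exponential and $r=\mathbf 1_{[0,R]}$. Then
\[
W_p\ge\|(\theta-R)^+\|_p=\Gamma(p+1)^{1/p}\,\|r-1\|_p .
\]
Hence $K_{p,p}/S_{p,p}\ge\Gamma(p+1)^{1/p}/(2p')$. This is unbounded in $p$, and for $p\ge2$ it matches our bound on $c_{p,p}$ within a factor $4$.

Next let $\pi$ have density $2\theta$ on $[0,1]$. Minkowski's inequality gives
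\[
\|g-\pi(g)\|_2\le\int_0^1|g'(u)|\,u\sqrt{1-u^2}\,\dint u\le\tfrac12\|g'\|_1,
\]
so $S_{p,2}\le1/2$ for all $p$. For $r=\mathbf 1_{(R,1]}$ we have $\delta=R$, and $W_p\ge\|(R-\theta)^+\|_p\to R$ as $p\to\infty$. Since $R$ may be arbitrarily small, the factor $2p/(p+1)$ in \eqref{eq:intro2} is asymptotically optimal as $p\to\infty$. It is also optimal at $p=1$.
\end{remark}

\subsection{Randomization}

Now let $\wt Z\colon\Omega\times\Theta\to(0,\infty)$ be jointly measurable, where $(\Omega,\mathcal F,\mathbb P)$ is a probability space with expectation $\E$. The bounds on $\E W_1$ in \cite{HRS} assume either a deterministic bound on the first moment of $\pi_{\wt Z}$, or that $\delta\le1-\varepsilon$ almost surely. Neither is needed below.

\begin{corollary}\label{cor:mean}
For $p\in[1,\infty)$ and $\alpha=(p+1)/(2p)$,
\[
\E\,W_p(\pi_Z,\pi_{\wt Z})\le\frac{S_{p,2}}\alpha
\Big(\int_\Theta\E\big|(Z/\wt Z)^\alpha-1\big|^2\,\dint\pi_Z\Big)^{1/2}
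\Big(\int_\Theta\E(\wt Z/Z)^{2\alpha}\,\dint\pi_Z\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
By Jensen's inequality $1/\pi(r^\alpha)\le\|r^{-\alpha}\|_2$. Thus $\cv(r^\alpha)\le\|r^\alpha-1\|_2\,\|r^{-\alpha}\|_2$. Insert this into \eqref{eq:global} and apply the Cauchy--Schwarz inequality and Fubini's theorem.
\end{proof}

The concluding section of \cite{HRS} asks for estimates that hold with high probability. Since the gauge is monotone, the classical median trick can be applied pointwise in $\theta$.

\begin{corollary}\label{cor:prob}
Let $k$ be odd, and let $\widehat Z$ be the pointwise median of $k$ independent copies of $\wt Z$. If
\[
\varepsilon:=\Big(32\int_\Theta\E\,|\beta_{p,s}(Z/\wt Z)|^s\,\dint\pi_Z\Big)^{1/s}<1,
\]
then $W_p(\pi_Z,\pi_{\widehat Z})\le S_{p,s}\,\varepsilon/(1-\varepsilon)$ with probability at least $1-e^{-k/32}$.
\end{corollary}

\begin{proof}
Let $U=|\beta_{p,s}|^s$, and call a copy $\wt Z_i$ good if $\pi(U(Z/\wt Z_i))\le\varepsilon^s/4$. By Markov's inequality this has probability at least $7/8$. By Hoeffding's inequality, at least $3k/4$ copies are good with probability at least $1-e^{-k/32}$.

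The function $U$ decreases on $[0,1]$ and increases on $[1,\infty)$. So at each $\theta$ at least $k/2$ copies satisfy $U(Z/\wt Z_i)\ge U(Z/\widehat Z)$. On the event above at least $k/4$ of these are good, and therefore
\[
U(Z/\widehat Z)\le\frac4k\sum_{i\ \rm good}U(Z/\wt Z_i).
\]
Integration gives $\sigma(\widehat Z)\le\varepsilon$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Monte Carlo recovery -- two applications}\label{sec:MC}

\subsection{Simple Monte Carlo averages}

Let $\wt Z_N$ be the average of $N\ge2$ independent copies of a positive random function $\wt Z_1$ with $\E\wt Z_1(\theta)=Z(\theta)$. Put $Q_N:=\wt Z_N/Z$ and
\[
V(\theta):=\E|Q_1(\theta)-1|^2,\qquad M_p(\theta):=\E\,Q_1(\theta)^{-(1+1/p)} .
\]

\begin{corollary}\label{cor:MC}
For every $p\in[1,\infty)$,
\[
\E\,W_p(\pi_Z,\pi_{\wt Z_N})\le\frac{8p}{p+1}\,\frac{S_{p,2}}{\sqrt N}\;\pi_Z(VM_p)^{1/2}\Big(1+\frac{\pi_Z(V)}N\Big)^{1/2}.
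\]
\end{corollary}

\begin{proof}
Let $\alpha=(p+1)/(2p)$ and fix $\theta$. Split the sample into two blocks with proportions $b_1,b_2\in[1/3,2/3]$. Then $Q_N=b_1A_1+b_2A_2$ with independent block averages $A_1,A_2$, and
\[
|Q_N^{-\alpha}-1|\le\frac{|Q_N-1|}{Q_N^\alpha}
\le\frac{b_1|A_1-1|}{b_2A_2^\alpha}+\frac{b_2|A_2-1|}{b_1A_1^\alpha}.
\]
We have $\E|A_i-1|^2=V/(Nb_i)$, and $\E A_i^{-2\alpha}\le M_p$ by convexity. Independence gives
\[
\big(\E|Q_N^{-\alpha}-1|^2\big)^{1/2}
\le\Big(\frac{\sqrt{b_1}}{b_2}+\frac{\sqrt{b_2}}{b_1}\Big)\sqrt{\frac{VM_p}N}
\le4\sqrt{\frac{VM_p}N}.
\]
Also $\E Q_N^{2\alpha}\le(\E Q_N^2)^\alpha\le1+V/N$. Now apply Corollary~\ref{cor:mean}.
\end{proof}

The corresponding $W_1$-bound in \cite{HRS} involves $\pi_Z(V\,\E Q_1^{-2})$. Since $1\le M_p\le\E Q_1^{-2}$, both of our integrals are finite whenever that one is.

The next example shows that the reduced growth of the gauge matters even for the simplest estimators.

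\begin{example}\label{ex:Gauss}
Let $\Theta=\R$, $\Phi=0$, $\mu=N(0,2)$ and $Z(\theta)=e^{\theta^2/2}$. Then $\pi_Z$ has density proportional to $e^{-3\theta^2/4}$. Take $\wt Z_N(\theta)=N^{-1}\sum_{i=1}^Ne^{\theta X_i}$ with independent standard normal $X_i$. For every sample, $r=\exp(\theta^2/2+O(|\theta|))$. Hence $\delta$ and the $\chi^2$-divergence are infinite for all $N$, and bounds in terms of them give no information.

By Jensen's inequality and the law of large numbers, almost surely $r\le\exp(\theta^2/2+|\theta|)$ for large $N$, and $r\to1$ $\pi_Z$-almost everywhere. Lemma~\ref{lem:gauge}(iv) and dominated convergence give $\|\beta_{p,p}(r)\|_p\to0$. Gaussian measures have $S_{p,p}<\infty$, so the bound \eqref{eq:main} tends to zero almost surely for every $p>1$.
\end{example}

\subsection{Gibbs distribution}

Consider Example~\ref{ex:Gibbs} with the Euclidean metric and a prior with a log-concave density. Since $\log Z$ is convex, $\pi_Z$ is log-concave. Let $\Sigma$ be its covariance matrix and $\lambda$ the largest eigenvalue of $\Sigma$.

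The recently proved Kannan--Lov\'asz--Simonovits conjecture, see \cite{BKL}, states that $S_{2,2}^2$ is at most a universal multiple of $\lambda$. For log-concave measures the $L^q$-Poincar\'e constants with $1\le q\le2$ agree up to universal factors \cite{Mi}. Thus Theorem~\ref{thm:main} gives, with a universal constant $C$ and for all $p\ge2$,
\[
W_p(\pi_Z,\pi_{\wt Z})\le C\sqrt\lambda\;\frac\sigma{1-\sigma}
\qquad\text{if}\quad\sigma=\|\beta_{p,p}(Z/\wt Z)\|_p<1 .
\]
No convexity or smoothness of $\wt Z$ is required. By comparison, the constant in \eqref{eq:HRS} is $2\sqrt{\operatorname{tr}\Sigma}$.

The multiple importance sampler of \cite[Section~3.2]{HRS} is an average of $N$ independent unbiased estimators of a constant multiple of $Z$. Such a multiple defines the same posterior, so Corollary~\ref{cor:MC} applies. With $A^2:=\pi_Z(V\,\E Q_1^{-3/2})$ it gives
\[
\E\,W_2(\pi_Z,\pi_{\wt Z_N})\le\frac{16}3\,C\sqrt\lambda\;\frac A{\sqrt N}\,\Big(1+\frac{A^2}N\Big)^{1/2}.
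\]

\section{Conclusion}

For every posterior on a Polish space and every Wasserstein order, we identified the exact constant in the stability of $Z\mapsto\pi_Z$ when the relative error is measured through the gauge $\beta_{p,s}$. The resulting bound needs much less integrability than an $L^2$-estimate when $p=s=2$, and its growth cannot be reduced in the sense of Proposition~\ref{prop:growth}. For Monte Carlo approximations it leads to estimates in expectation and with high probability.

One question remains open. For the plain norm $\|Z/\wt Z-1\|_2$ and $1<p<\infty$, we locate the largest possible ratio $K_{p,2}/S_{p,2}$ only in the interval $[1,c_{p,2}]$. For $p=2$ it lies between $1$ and $1.249$, and we do not know its value.

\end{document}
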